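# Contraction Thresholds for Set-Membership Filters Based on State Dependent Coefficient Parameterization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The set-membership filter of Bhattacharjee and Subbarao starts from a state dependent coefficient (SDC) parameterization $f(x)=A(x)x$, which is not unique. This note determines how far the filter can be improved by choosing the parameterization, the gains and the multipliers freely. Smooth systems with $n\ge2$ states, known bounded additive inputs and Lipschitz constant $\ell<1$ are considered, and stability is required only for small noises and small initial ellipsoids. For general outputs, the threshold on $\ell$ below which a stable design always exists lies between $1/(1+\sqrt{n+3})$ and $1/\sqrt{n+3}$. For nonzero linear outputs it is exactly $1/3$ in every dimension. The latter value is reached with rapidly oscillating parameterizations and with multipliers that need not minimize the trace. Large derivatives are unavoidable: for each fixed $\ell<1/3$, there are single-output systems for which the least $C^{1,1}$ size of a stabilizing parameterization is $n^{\Theta(n)}$. Finally, an autonomous, observable, quadratic system is given on which the ellipsoids diverge for every $C^1$ parameterization.

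**Index Terms:** Set-membership filtering, state dependent coefficient parameterization, fundamental limitations, convex integration.

## I. Introduction

When only bounds on the noises are known, a state estimator is asked for a set that is certain to contain the state. Ellipsoidal recursions for this problem go back to [2], [3], and versions based on semi-definite programs (SDPs) were developed in [4], [5]. Such a set-membership filter (SMF) is useful only while its sets remain small. For nonlinear filters that linearize about the estimate, local guarantees of this kind are given in [6], [7]. A recent comparison of set-based observers is [8].

Bhattacharjee and Subbarao [1] proposed a different construction, the SDC-SMF. They write the dynamics as $A(x)x$, expand the matrix $A(x)$ about the estimate, and treat the resulting Kronecker products as norm-bounded unknowns. They note that the non-uniqueness of $A$ can be exploited in design. They also sketch a nondivergence proof for autonomous systems with linear outputs, and leave systems with inputs to future work.

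The freedom in $A$ has mostly been studied for control [9]. Under suitable hypotheses, some parameterization recovers the optimal feedback [10], and parameterizations can be optimized numerically [11]. In linear parameter-varying modeling, the integral parameterization used in [1] has been automated [12], and overbounding has been reduced by optimization [13]. It is also known that properties of the pseudo-linear model can misrepresent those of the system [14], [15]. Overestimation caused by separating two occurrences of one variable is the classical dependency problem [16], and second-order accuracy is a known route to stable set propagation [17]. We are not aware of an earlier stability threshold for a filter that accounts for all SDC parameterizations.

Contracting systems give a natural scale for such a threshold. If $f$ has Lipschitz constant $\ell<1$, simply propagating a ball gives a stable SMF. Any threshold below one therefore measures a loss caused by the SDC construction. The contributions are as follows.

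1. For general smooth outputs, the threshold for local stability is $(1+o(1))/\sqrt n$ (Theorem 1). The obstruction is global: the divergence theorem forces every parameterization to have a large derivative somewhere on a sphere.
2. For nonzero linear outputs, the threshold is exactly $1/3$, provided that the gains and multipliers may be chosen freely (Theorem 2). An oscillating parameterization allows one scalar measurement to cancel the dimension-dependent loss. The construction adapts the spirals of Nash and Gromov [18], [19]. The same mechanism produces Lie brackets from oscillatory controls [20].
3. On an explicit single-output family with $\ell\ge(1+\epsilon)/\sqrt n$, every nondivergent parameterization has exponentially large $C^{1,1}$ size. For fixed $\ell<1/3$, the least size is $n^{\Theta(n)}$ (Theorem 3).

Section II formulates the problem, and Section III establishes the two thresholds. Section IV treats the size of stabilizing parameterizations. Section V gives two planar examples, one of which contradicts the boundedness assertion of [1, Section IV]. Section VI concludes.

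*Notation:* The Euclidean and spectral norms are written $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The closed unit ball of the space at hand is $\mathcal B$, and the unit sphere of $\mathbb R^n$ is $\mathbb S$. The standard basis is $e_1,\dots,e_n$, and $x^{(j)}=e_j^Tx$. The Jacobian of $f$ is $Df$. For $P=EE^T>0$, we write $\mathcal E(\hat x,P)=\hat x+E\mathcal B$. Sums of sets are Minkowski sums, and "smooth" means $C^\infty$.

## II. Preliminaries and Problem Formulation

Let $n\ge2$ and consider

$$x_{k+1}=f(x_k)+u_k+w_k,\qquad y_k=h(x_k)+v_k,\qquad x_k\in\mathbb R^n.\tag{1}$$

**Assumption 1.** The maps $f$ and $h$ are smooth and vanish at the origin, and $\|Df(x)\|\le\ell$ for all $x$, where $0<\ell<1$.

**Assumption 2.** The input is known and $\|u_k\|\le2$. The noises satisfy $\|w_k\|,\|v_k\|\le\sigma$ for a known $\sigma>0$. The initial state lies in a known ellipsoid $\mathcal E(\hat x_0,P_0)$ with $\|\hat x_0\|\le1$.

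A *parameterization* is a pair of $C^1$ matrix functions $(A,H)$ with $A(x)x=f(x)$ and $H(x)x=h(x)$. The choice made in [1] is

$$A_0(x)=\int_0^1Df(sx)\,ds,\tag{2}$$

and likewise for $H$. Under Assumption 1, $\|A_0\|\le\ell$.

The derivative matrix of $A$ is $K_A=[\partial_1A\ \cdots\ \partial_nA]$. For all vectors $\xi$ and $\eta$,

$$K_A(x)(\xi\otimes x)=\big(Df(x)-A(x)\big)\xi,\qquad \|K_A^T\eta\|=\|D(A^T\eta)\|_F.\tag{3}$$

The first identity follows by differentiating $A(x)x=f(x)$. The second holds because the two arrays have the same entries. Both also hold for $H$ and $h$.

### A. The SDC-SMF

Starting from $\hat x_{0|-1}=\hat x_0$ and $P_{0|-1}=P_0$, the centers are updated by

$$\hat x_{k|k}=\hat x_{k|k-1}+L_k\big(y_k-h(\hat x_{k|k-1})\big),\qquad \hat x_{k+1|k}=f(\hat x_{k|k})+u_k.$$

After a Schur complement and a relabeling of multipliers, the constraints of the two SDPs in [1] have a common form. Given the current ellipsoid $\mathcal E(\hat x,P)$, with $P=EE^T$ and $\gamma=\|E\|$, the next shape matrix $P^+>0$ must satisfy

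$$\Pi^T(P^+)^{-1}\Pi\le\Theta\tag{4}$$

for some $\tau_1,\dots,\tau_6\ge0$, where

$$\begin{aligned}
\Pi&=[\,0\quad ME\quad G\quad GK\quad G\quad GK\quad G\,],\\
\Theta&=\operatorname{diag}\big(1-\tau_1-\tau_2-(\tau_5\gamma^2+\tau_6r^2)\|\hat x\|^2,\ \ \tau_1I-(\tau_3\gamma^2+\tau_4r^2)E^TE,\\
&\qquad\qquad\tau_2\sigma^{-2}I,\ \tau_3I,\ \tau_4I,\ \tau_5I,\ \tau_6I\big).
\end{aligned}$$

The data for the two steps are as follows.

| Step | $M$ | $G$ | $K$ |
|---|---|---|---|
| Correction | $I-L_kH(\hat x)$ | $-L_k$ | $K_H(\hat x)$ |
| Prediction | $A(\hat x)$ | $I$ | $K_A(\hat x)$ |

The number $r$ is the supremum, over $\mathcal E(\hat x,P)$, of the norm of the first-order Taylor remainder of $H$ or $A$, respectively. With this value of $r$, every feasible solution gives an ellipsoid containing the true state [1, Theorems 1 and 2]. The known input only translates the prediction ellipsoid.

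By an *SDC-SMF* we mean a parameterization together with any rule for selecting gains and feasible solutions of (4). The rule of [1] gives the *minimum-trace filter*. Since an infimum need not be attained, we allow this rule to return any solution whose trace is within $\sigma^2$ of the infimum.

### B. Stability Objectives

Write $\mathcal C_k=\mathcal E(0,P_{k|k})$, $\mathcal P_k=\mathcal E(0,P_{k|k-1})$ and $\gamma_k=\|P_{k|k}\|^{1/2}$.

*1) Stability:* An SDC-SMF is *stable* if there are $c>0$ and $\beta\in(0,1)$ such that, for all sufficiently small $\|P_0\|$ and $\sigma$, every run allowed by Assumption 2 satisfies

$$\gamma_k\le c\big(\beta^k\|P_0\|^{1/2}+\sigma\big)\quad\text{for all }k\ge0.$$

*2) Divergence:* For $\|x^*\|\le1$, the *rest run* at $x^*$ has $x_0=\hat x_0=x^*$, $u_k=x^*-f(x^*)$ and $w_k=v_k=0$. The state and all centers then equal $x^*$, whatever the gains. A parameterization is *divergent* if there are $x^*$ and $\varrho>1$ such that this run has $\inf_k\varrho^{-k}\gamma_k>0$ for every $P_0>0$, every $\sigma>0$ and every selection rule. No stable filter can use a divergent parameterization.

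*3) Thresholds:* Let $\ell_{\rm gen}(n)$ be the supremum of those $\ell$ for which every system satisfying Assumption 1 has a stable SDC-SMF. Define $\ell_{\rm lin}(n)$ in the same way for systems with $h(x)=Cx$, $C\ne0$.

### C. Inner and Outer Bounds on the Ellipsoids

Part (b) of the next result is the usual weighted bound for a sum of ellipsoids, written in the multipliers of (4).

**Proposition 1.** (a) Every solution of (4) satisfies

$$ME\mathcal B+\gamma\|\hat x\|GK\mathcal B\subseteq\mathcal E(0,P^+).$$

(b) For positive weights $\theta_1,\dots,\theta_6$ with sum one, the following matrix is feasible:

$$\begin{aligned}
P^+={}&\frac{MPM^T}{\theta_1}+\Big(\frac{\gamma^4}{\theta_3}+\frac{\gamma^2\|\hat x\|^2}{\theta_5}\Big)GKK^TG^T\\
&+\Big(\frac{\sigma^2}{\theta_2}+\frac{r^2\gamma^2}{\theta_4}+\frac{r^2\|\hat x\|^2}{\theta_6}\Big)GG^T+\sigma^2I.
\end{aligned}\tag{5}$$

*Proof.* (a) Let $\zeta=(1,z,0,0,0,\Delta,0)$ with $\|z\|\le1$ and $\|\Delta\|\le\gamma\|\hat x\|$. Then $\zeta^T\Theta\zeta\le1$. By (4), $\Pi\zeta=MEz+GK\Delta$ lies in $\mathcal E(0,P^+)$.

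(b) Take $\tau_1=\theta_1+\theta_3+\theta_4$, $\tau_2=\theta_2$, and

$$\tau_3=\frac{\theta_3}{\gamma^4},\quad\tau_4=\frac{\theta_4}{r^2\gamma^2},\quad\tau_5=\frac{\theta_5}{\gamma^2\|\hat x\|^2},\quad\tau_6=\frac{\theta_6}{r^2\|\hat x\|^2}.$$

Then $\Theta\ge\operatorname{diag}(0,\Theta')$ with $\Theta'=\operatorname{diag}(\theta_1I,\tau_2\sigma^{-2}I,\tau_3I,\dots,\tau_6I)$. Writing $\Pi=[0\ \ \Pi']$, we have $\Pi'(\Theta')^{-1}\Pi'^T\le P^+$, and a Schur complement gives (4).

If a denominator vanishes, the corresponding multiplier does not occur in the first two blocks of $\Theta$. It can then be taken so large that its contribution is absorbed by the term $\sigma^2I$. ∎

All negative results below use only part (a). They therefore hold for any $r\ge0$, including the sampled values used in [1].

**Proposition 2.** In the rest run at $x^*$, every SDC-SMF satisfies

$$\mathcal P_{k+1}\supseteq A(x^*)\mathcal C_k+\gamma_k\|x^*\|K_A(x^*)\mathcal B,\tag{6}$$

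$$\mathcal C_k\supseteq\mathcal P_k\cap\ker Dh(x^*).\tag{7}$$

In particular, if $\big(\|x^*\|K_A(x^*)\mathcal B\big)\cap\ker Dh(x^*)$ contains a vector of norm $\varrho$, then $\gamma_{k+1}\ge\varrho\gamma_k$.

*Proof.* Inclusion (6) is Proposition 1(a) for the prediction step. For $\xi\in\mathcal P_k$, apply the same result to the correction step with $\Delta=\xi\otimes x^*$. By (3), $\mathcal C_k$ contains

$$(I-L_kH)\xi-L_kK_H\Delta=\xi-L_kDh(x^*)\xi.$$

This proves (7). The last assertion combines (6) and (7). ∎

For the positive results, let $R=1+3/(1-\ell)$ and $\mathbb D=R\mathcal B\subset\mathbb R^n$.

**Proposition 3.** Let Assumptions 1 and 2 hold, and let $(A,H)$ be smooth. Suppose that either

- (i) $L(x)=0$ and $T(x)=I$, or
- (ii) $h(x)=Cx$, $H\equiv C$ and $T(x)=I-L(x)C$ with $L$ continuous.

Suppose also that positive constants with $\alpha_1+\alpha_2<1$ satisfy

$$\|T(x)A(x)\|\le\alpha_1,\qquad\|x\|\,\|T(x)K_A(x)\|\le\alpha_2\qquad(x\in\mathbb D).\tag{8}$$

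Then some SDC-SMF using $(A,H)$ is stable. In case (i), if the second bound holds in the Frobenius norm, the minimum-trace filter is stable.

*Proof.* Put $\alpha=\alpha_1+\alpha_2$ and fix $\theta\in(\alpha,1)$. Use (5) at both steps. For prediction, take $\theta_1=\theta\alpha_1/\alpha$ and $\theta_5=\theta\alpha_2/\alpha$. For correction, take $\theta_1=\theta$. In each case divide the remaining weight equally. Use the gains $L_0=0$ and $L_{k+1}=L(\hat x_{k|k})$, so that $\gamma_0^2\le\|P_0\|/\theta+\sigma^2$.

If $\|P_0\|,\sigma\le1$, then $\|x_k\|\le3/(1-\ell)$ for all $k$. Whenever $\gamma_k\le1$, we therefore have $\hat x_{k|k}\in\mathbb D$, and the prediction remainder is $O(\gamma_k^2)$ uniformly. In the correction step, either $G=0$, or both $K=0$ and $r=0$. Substituting the prediction into the correction gives, for a constant $c$,

$$\begin{aligned}
\gamma_{k+1}^2&\le\frac1\theta\Big(\frac{\alpha\alpha_1}{\theta}+\frac{\alpha\alpha_2}{\theta}\Big)\gamma_k^2+c(\gamma_k^4+\sigma^2)\\
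&=(\alpha/\theta)^2\gamma_k^2+c(\gamma_k^4+\sigma^2).
\end{aligned}\tag{9}$$

Choose $\beta\in(\alpha/\theta,1)$ and $\bar\gamma\in(0,1]$ with $c\bar\gamma^2\le\beta^2-(\alpha/\theta)^2$. If $\gamma_0\le\bar\gamma$ and $c\sigma^2\le(1-\beta^2)\bar\gamma^2$, induction gives $\gamma_k\le\bar\gamma$ and $\gamma_{k+1}^2\le\beta^2\gamma_k^2+c\sigma^2$. This proves stability.

For the last assertion, put $s_k^2=\operatorname{tr}P_{k|k}\ge\gamma_k^2$. At each step, the trace returned is at most $\sigma^2$ plus the trace of the candidate (5) with zero gain. Moreover, $\operatorname{tr}(AP_{k|k}A^T)\le\alpha_1^2s_k^2$ and $\gamma_k^2\|\hat x_{k|k}\|^2\|K_A\|_F^2\le\alpha_2^2s_k^2$. Thus (9) holds for $s_k$, with another constant $c$, and the same induction applies. ∎

The examples will use the following curves. Given $0<a<\ell$ and vectors $z_0,z_1$ of norm $a$, there is a smooth curve $g$ in their span such that

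$$g=0\text{ near }0,\qquad g(1)=z_0,\qquad g'(1)=z_1,\qquad\sup\|g'\|<\ell.\tag{10}$$

To obtain it, join the zero function on $(-\infty,\delta]$ affinely to $z_0+(s-1)z_1$ on $[1-\delta,\infty)$. The speed is at most $a(1+\delta)/(1-2\delta)$, which is below $\ell$ for small $\delta$. Then convolve with a narrow even mollifier.

## III. Main Results

We begin with general outputs.

**Theorem 1.** Consider system (1) under Assumptions 1 and 2.

(a) If $\ell<1/(1+\sqrt{n+3})$, a stable SDC-SMF exists. If $\ell<1/(1+\sqrt{2n+2})$, the minimum-trace filter is stable for a suitable parameterization.

(b) If $\ell>1/\sqrt{n+3}$, there is a system with $h(x)=\|x\|^2$ for which every parameterization is divergent.

Consequently,

$$\frac1{1+\sqrt{n+3}}\le\ell_{\rm gen}(n)\le\frac1{\sqrt{n+3}}.$$

*Proof.* (a) For $x\ne0$, let $A_1(x)=f(x)x^T/\|x\|^2$, so that $\|A_1\|\le\ell$. Fix a unit vector $\eta$, and put $\nu=x/\|x\|$, $b=Df(x)^T\eta$ and $t=\eta^Tf(x)/\|x\|$. Differentiation gives

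$$\|x\|\,D(A_1^T\eta)=\nu b^T+t(I-2\nu\nu^T).$$

Hence, by (3),

$$\|x\|^2\|K_{A_1}^T\eta\|^2=\|b\|^2+nt^2-2t\,b^T\nu\le(n+3)\ell^2.$$

Summing the equality over an orthonormal basis of vectors $\eta$ gives

$$\|x\|^2\|K_{A_1}\|_F^2=\|Df\|_F^2+n\frac{\|f\|^2}{\|x\|^2}-2\frac{f^TDf\,\nu}{\|x\|}\le(2n+2)\ell^2.$$

It remains to remove the singularity at the origin. Take a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $(-\infty,-2]$, vanishes on $[0,\infty)$ and has $|\chi_0'|\le1$. The function $\chi(x)=\chi_0(\delta\log(\|x\|/\delta))$ equals one near the origin, vanishes for $\|x\|\ge\delta$ and satisfies $\|x\|\|D\chi\|\le\delta$.

The matrix $A=\chi A_0+(1-\chi)A_1$ is smooth, with $A(x)x=f(x)$ and $\|A\|\le\ell$. Also,

$$K_A=(1-\chi)K_{A_1}+\chi K_{A_0}+D\chi\otimes(A_0-A_1).$$

After multiplication by $\|x\|$, the last two terms are uniformly $O(\delta)$ in either norm. For small $\delta$, both assertions follow from case (i) of Proposition 3, with $H$ given by the analog of (2).

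(b) Choose $a\in(1/\sqrt{n+3},\ell)$. Let $f(x)=g(\|x\|)$, where $g$ satisfies (10) with $z_0=ae_n$ and $z_1=-ae_n$. Assumption 1 holds.

Let $(A,H)$ be any parameterization, and put $V=A^Te_n$ and $\phi=e_n^Tg$. Then $x^TV(x)=\phi(\|x\|)$. With $|\mathbb S|$ the area of the unit sphere, the divergence theorem gives

$$\int_{\|x\|\le s}\operatorname{tr}DV\,dx=|\mathbb S|\,s^{n-2}\phi(s).$$

Differentiating at $s=1$ shows that $\operatorname{tr}DV$ has mean $(n-3)a$ on $\mathbb S$. Choose $x^*\in\mathbb S$ with $\operatorname{tr}DV(x^*)\ge(n-3)a$.

In an orthonormal basis beginning with $x^*$, the first diagonal entry of $DV(x^*)$ is $\phi'(1)-\phi(1)=-2a$. The other $n-1$ diagonal entries thus sum to at least $(n-1)a$. By (3) and the Cauchy–Schwarz inequality,

$$\|K_A(x^*)\|^2\ge\|DV(x^*)\|_F^2\ge4a^2+(n-1)a^2=(n+3)a^2.\tag{11}$$

We next show that the correction step removes nothing in the rest run at $x^*$. There $Hx^*=1$ and $Dh=2x^{*T}$, so (3) gives

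$$\|K_H\|\ge\|2x^{*T}-H\|=\|H\|.$$

Since $K_H$ is a row vector, each $\xi\in\mathcal P_k$ admits a $\Delta$ with $\|\Delta\|\le\|\xi\|$ and $K_H\Delta=-H\xi$. By Proposition 1(a), $\mathcal C_k$ contains $(I-L_kH)\xi-L_kK_H\Delta=\xi$.

Hence $\mathcal C_k\supseteq\mathcal P_k$. Now (6) and (11) give $\gamma_{k+1}\ge a\sqrt{n+3}\,\gamma_k$, and $a\sqrt{n+3}>1$. ∎

**Remark 1.** In part (b), the noise-free output determines the next state, because $x_{k+1}=g(\sqrt{y_k})+u_k$. The divergence is therefore not caused by a lack of information.

With a linear output, the filter can do better. One may add to $A$ any matrix function that annihilates $x$. This leaves the system unchanged but alters the unknowns that the filter introduces. The next result chooses the addition so that a rank-one correction cancels almost all of $K_A$ except the part dictated by (3).

**Proposition 4.** Let Assumption 1 hold, let $d$ be a unit vector, and let $0<\epsilon<1$. There are a smooth $A$ with $A(x)x=f(x)$ and a smooth $\mu:\mathbb R^n\to\mathbb R^n$ such that $T=I-\mu d^T$ satisfies

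$$\|TA\|\le\ell+\epsilon,\qquad\|x\|\,\|TK_A\|\le2\ell+\epsilon\qquad\text{on }\mathbb D.$$

*Proof.* *Step 1: The part to be canceled.* Define

$$T_0=I-dd^T,\qquad\delta=\frac{\epsilon}{1+\max_{\mathbb D}\|K_{A_0}\|},\qquad Y(x)=\frac{\|x\|^2I-xx^T}{\|x\|^2+\delta^2}.$$

Let $W$ be the span of the values of $T_0f$. It is orthogonal to $d$ and contains the columns of every $T_0\partial_jA_0$.

List as $(b_m,j_m)$, $m=1,\dots,\bar m$, all pairs consisting of a vector from a fixed orthonormal basis of $W$ and an index in $\{1,\dots,n\}$. Thus $\bar m=n\dim W\le n^2$. The vector fields $t_m=Y(\partial_{j_m}A_0)^Tb_m$ satisfy

$$t_m(x)^Tx=0,\qquad\sum_{m:\,j_m=j}b_mt_m^T=T_0(\partial_jA_0)Y.\tag{12}$$

Let $\Gamma\ge1$ be the least number that bounds all of $\|\partial_jA_0\|$, $\|t_m\|$ and $\|\partial_jt_m\|$ on $\mathbb D$. Put $N=32Rn^3\Gamma/\epsilon$.

*Step 2: The construction.* Set

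$$p_m=\sqrt2N^{-m}\cos\big(N^{2m}x^{(j_m)}\big)b_m,\qquad q_m=\sqrt2N^{-m}\sin\big(N^{2m}x^{(j_m)}\big)t_m,$$

$$\mu=d+\sum_mp_m,\qquad\mu_m=d+\sum_{i<m}p_i+\tfrac12p_m,\qquad A=A_0+\sum_m\mu_mq_m^T.\tag{13}$$

By (12), $A(x)x=f(x)$. Since $d^T\mu_m=1$, we have

$$T\mu_m=-\tfrac12p_m-\sum_{i>m}p_i,\qquad T\partial_j\mu_m=\partial_j\mu_m.$$

Differentiating $A$ therefore gives the exact identity

$$\begin{aligned}
T\partial_jA={}&T\partial_jA_0+\sum_m\tfrac12\big[(\partial_jp_m)q_m^T-p_m(\partial_jq_m)^T\big]\\
&+\sum_{i<m}\big[(\partial_jp_i)q_m^T-p_m(\partial_jq_i)^T\big].
\end{aligned}\tag{14}$$

*Step 3: The errors.* All estimates are on $\mathbb D$. Write $\vartheta_m=N^{2m}x^{(j_m)}$. Since $\sin^2\vartheta_m+\cos^2\vartheta_m=1$, the $m$th term of the first sum in (14) equals

$$-\mathbf 1_{\{j_m=j\}}\,b_mt_m^T-N^{-2m}\sin\vartheta_m\cos\vartheta_m\,b_m(\partial_jt_m)^T.$$

Its second part has norm at most $\Gamma/N$. For the double sum, use

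$$\begin{aligned}
\|p_m\|&\le\sqrt2N^{-m},&\|\partial_jp_m\|&\le\sqrt2N^m,\\
\|q_m\|&\le\sqrt2\,\Gamma N^{-m},&\|\partial_jq_m\|&\le2\sqrt2\,\Gamma N^m.
\end{aligned}$$

Each of its terms has norm at most $6\Gamma N^{i-m}$, so its total norm is at most $12\bar m\Gamma/N$. Also, $\|T-T_0\|\le3/N$ and $\|T\mu_m\|\le3/N$. Combining these bounds with (12) yields

$$\|T\partial_jA-T_0(\partial_jA_0)(I-Y)\|\le\frac{16n^2\Gamma}N,\qquad\|TA-T_0A_0\|\le\frac{8\Gamma}N.\tag{15}$$

The second inequality proves $\|TA\|\le\ell+\epsilon$.

*Step 4: The part that remains.* We have $I-Y=(\delta^2I+xx^T)/(\|x\|^2+\delta^2)$. By (3), the block row with blocks $T_0(\partial_jA_0)(I-Y)$ equals

$$T_0\,\frac{\delta^2K_{A_0}+(Df-A_0)\otimes x^T}{\|x\|^2+\delta^2}.$$

Its norm times $\|x\|$ is at most $\frac\delta2\|K_{A_0}\|+\|Df-A_0\|\le\epsilon/2+2\ell$. By (15), the $n$ error blocks add at most $16Rn^{5/2}\Gamma/N\le\epsilon/2$. ∎

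We can now determine the threshold for linear outputs.

**Theorem 2.** Consider system (1) under Assumptions 1 and 2, with $h(x)=Cx$ and $C\ne0$.

(a) If $\ell<1/3$, a stable SDC-SMF exists.

(b) If $\ell>1/3$, there is a system with $C=e_1^T$, observable in $n$ steps for every input, for which every parameterization is divergent.

Consequently, $\ell_{\rm lin}(n)=1/3$ for every $n\ge2$.

*Proof.* (a) Choose $\omega$ so that $d=C^T\omega$ is a unit vector. Apply Proposition 4 with $\epsilon=(1-3\ell)/4$, and set $L(x)=\mu(x)\omega^T$. Then $I-LC=T$, and (8) holds with $\alpha_1+\alpha_2=3\ell+2\epsilon<1$. Case (ii) of Proposition 3 applies.

(b) Choose $a\in(1/3,\ell)$ and a scalar function $\phi$ as in (10), with $\phi(1)=a$ and $\phi'(1)=-a$. Choose a smooth $\psi$ with $\psi(0)=0$, $\psi(1)=1$, $\psi'(1)=2$ and $1/2\le\psi'\le2$. Define

$$f(x)=\epsilon\sum_{j=1}^{n-2}x^{(j+1)}e_j+\epsilon\,\psi(x^{(n)})e_{n-1}+\phi(x^{(n)})e_n.$$

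Assumption 1 holds for small $\epsilon>0$. Without noise, $y_0,\dots,y_{n-1}$ and the inputs determine $x_0^{(1)},\dots,x_0^{(n-1)}$ and $\psi(x_0^{(n)})$. Since $\psi$ is strictly increasing, they determine $x_0$.

Consider the rest run at $x^*=e_n$. For every parameterization, (3) gives

$$A(e_n)e_n-K_A(e_n)(e_n\otimes e_n)=2f(e_n)-Df(e_n)e_n=3a\,e_n.$$

Let $s_k=\max\{s:se_n\in\mathcal C_k\}$, so that $0<s_k\le\gamma_k$. By (6), $3as_ke_n\in\mathcal P_{k+1}$. Since $Ce_n=0$, inclusion (7) gives $s_{k+1}\ge3as_k$. Hence $\gamma_k\ge(3a)^ks_0$, and $3a>1$. ∎

**Remark 2.** Part (a) uses the prescribed weights and gains of Proposition 3. For the minimum-trace rule with linear outputs, our results only place the threshold between $1/(1+\sqrt{2n+2})$ and $1/3$. With general outputs, Theorem 1 shows that its threshold is $\Theta(1/\sqrt n)$.

## IV. Theoretical Properties of Stabilizing Parameterizations

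The parameterization (13) has very large derivatives. This section shows that no other construction can avoid them.

The *$C^{1,1}$ size* $\Lambda(A)$ is the least $\Lambda\in[1,\infty]$ such that

$$\|A(x)\|\le\Lambda,\qquad\|K_A(x)-K_A(x')\|\le\Lambda\|x-x'\|\qquad(x,x'\in\mathbb S).$$

For $n\ge3$ and $0<a<\ell<1$, consider

$$f(x)=g(\|x\|),\qquad h(x)=x^{(1)},\tag{16}$$

where $g$ satisfies (10) with $z_0=ae_n$ and $z_1=ae_1$. The two nonzero coordinate functions of $g$ are chosen to depend only on $a$ and $\ell$. This system satisfies Assumption 1.

**Theorem 3.** Consider system (1), (16) under Assumption 2.

(a) Every parameterization that is not divergent satisfies

$$\Lambda(A)^2\ge\frac{a^3}{21n}\big(a\sqrt{n-2}\big)^{n-2}.\tag{17}$$

(b) If $\ell<1/3$, there is a stable SDC-SMF with $\Lambda(A)\le n^{cn}$, where $c$ depends only on $a$ and $\ell$.

Thus, for fixed $0<a<\ell<1/3$, the least size of a stabilizing parameterization is $n^{\Theta(n)}$.

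*Proof.* (a) We may assume that $\Lambda=\Lambda(A)$ is finite. The plan is to build from $A$ a map that covers the sphere although its differential is small in all directions but one. The remaining direction must then be stretched enormously.

*Step 1: A necessary condition at each point.* Write $\eta(\lambda)=e_n-\lambda e_1$. For $x\in\mathbb S$, let $\lambda_0(x)$ minimize $\|K_A(x)^T\eta(\lambda)\|$ over $\lambda\in\mathbb R$, and put $z=K_A(x)^T\eta(\lambda_0(x))$. By minimality, $z$ is orthogonal to $K_A(x)^Te_1$.

If $z\ne0$, the vector $K_A(x)z/\|z\|$ therefore has first coordinate zero and last coordinate $\|z\|$. If $\|z\|>1$, Proposition 2 would give divergence. Hence

$$\|K_A(x)^T\eta(\lambda_0(x))\|\le1\qquad(x\in\mathbb S).\tag{18}$$

By (3), $K_A(x)(x\otimes x)=a(e_1-e_n)$ on $\mathbb S$, so (18) implies $a|1+\lambda_0(x)|\le1$. Thus any two values of $\lambda_0$ differ by at most $2/a$, and $\|\eta(\lambda_0)\|\le3/a$.

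*Step 2: A Lipschitz selection.* Put $\delta=a/(3n\Lambda)$ and $\kappa=2/(a\delta)=6n\Lambda/a^2$. By (18),

$$\|K_A(x)^T\eta(\lambda_0(x'))\|\le1+1/n\qquad(x,x'\in\mathbb S,\ \|x-x'\|\le\delta).\tag{19}$$

The function

$$\lambda(x)=\inf_{x'\in\mathbb S}\big(\lambda_0(x')+\kappa\|x-x'\|\big)$$

is $\kappa$-Lipschitz. A point with $\|x-x'\|>\delta$ contributes more than $\lambda_0(x)$ to this infimum, so

$$\inf_{\|x'-x\|\le\delta}\lambda_0(x')\le\lambda(x)\le\lambda_0(x).$$

For fixed $x$, the numbers $s$ with $\|K_A(x)^T\eta(s)\|\le1+1/n$ form a closed interval. By (19), that interval contains $\lambda(x)$.

*Step 3: A covering of the sphere.* The map $V(x)=A(x)^T\eta(\lambda(x))$ is Lipschitz on $\mathbb S$, and

$$x^TV(x)=f(x)^T\eta(\lambda(x))=a.$$

Hence $\|V\|\ge a$, and $V(x)/\|V(x)\|$ is never $-x$. The map $V/\|V\|:\mathbb S\to\mathbb S$ is therefore homotopic to the identity, and so it is onto.

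Let $s_1\ge\dots\ge s_{n-1}$ be the singular values of the tangential differential of $V$, which exists almost everywhere. By the area formula, the integral of the Jacobian of a Lipschitz map is at least the area of its image [21]. Since normalization has derivative of norm at most $1/a$ at the values of $V$, we obtain

$$\operatorname*{ess\,sup}_{\mathbb S}\ s_1s_2\cdots s_{n-1}\ge a^{n-1}.\tag{20}$$

*Step 4: The singular values.* The tangential differential of $V$ is

$$\xi\ \longmapsto\ \sum_j\xi^{(j)}(\partial_jA)^T\eta(\lambda(x))-A^Te_1\,D\lambda(x)\xi.$$

The first term has Frobenius norm at most $1+1/n$, by (3) and Step 2. The second has rank at most one and norm at most $\Lambda\kappa$. The triangle inequality and the Eckart–Young theorem give

$$s_1\le2+\Lambda\kappa\le\frac{7n\Lambda^2}{a^2},\qquad\sum_{i\ge2}s_i^2\le(1+1/n)^2.$$

By the arithmetic–geometric mean inequality,

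$$s_2\cdots s_{n-1}\le\Big(\frac{1+1/n}{\sqrt{n-2}}\Big)^{n-2}\le3(n-2)^{-(n-2)/2}.$$

Substitution into (20) proves (17).

(b) Use the filter from Theorem 2(a) with $d=e_1$. In Proposition 4, $W$ is the span of $e_n$, so $\bar m=n$.

Since $g$ vanishes near zero, each scalar partial derivative of $f$ of order at most four is bounded on $\mathbb D$ independently of $n$. By (2), the derivatives of $A_0$ up to order three are then bounded by polynomials in $n$. The same follows, in turn, for $1/\delta$ in Proposition 4, for the derivatives of $Y$ and $t_m$ up to order two, and for $\Gamma$ and $N$.

Every frequency in (13) is at most $N^{2n}$. Hence $A$ and its derivatives up to order two are bounded on $\mathbb D$ by a polynomial in $n$ times $N^{4n}$. Since $\mathbb D$ is convex and contains $\mathbb S$, it follows that $\Lambda(A)\le n^{cn}$. ∎

**Remark 3.** Fix $\epsilon>0$. If $\ell\ge(1+\epsilon)/\sqrt n$, the choice $a=(1+\epsilon/2)/\sqrt n$ makes the right side of (17) exponential in $n$. Parameterizations of subexponential size therefore cannot improve on the asymptotic threshold of Theorem 1, even for linear outputs.

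As a numerical instance, take $n=102$, $a=0.3$ and $\ell=0.31$. A stable SDC-SMF exists, but each one has $\Lambda(A)>10^{21}$.

## V. Examples

Both examples have $n=2$ and $h(x)=x^{(1)}$, and both are evaluated exactly.

*1) The integral parameterization has no positive threshold.* For any $\ell\in(0,1)$ and $N>2/\ell$, let

$$f(x)=\ell\begin{bmatrix}x^{(2)}\\ \big(1-\cos(Nx^{(1)})\big)/N\end{bmatrix}.$$

This system is observable and satisfies Assumption 1. At $x^*=e_2$, formula (2) gives

$$K_{A_0}(x^*)(e_1\otimes e_1)=\frac{\ell N}2\,e_2.$$

Proposition 2 yields $\gamma_{k+1}\ge(\ell N/2)\gamma_k$. Thus the parameterization of [1] can diverge however small $\ell$ is. For small $\ell$, Theorem 1(a) repairs the minimum-trace filter by changing only the parameterization.

*2) Divergence without inputs.* Let $u_k=0$ and

$$f(x)=\begin{bmatrix}x^{(2)}\\ \tfrac52x^{(1)}\big(1-x^{(1)}\big)\end{bmatrix}.$$

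The point $x^*=(3/5,3/5)$ is an equilibrium, and the Jacobian there has eigenvalues $\pm i/\sqrt2$. For small noises, trajectories starting near $x^*$ remain in a compact set. The first row of $A_0$ is $(0,1)$, so the two-step SDC observability matrix is the identity. The system therefore satisfies Assumptions 1–4 of [1].

This $f$ is not a contraction, but Propositions 1 and 2 do not use that property. For every parameterization, (3) gives

$$K_A(x^*)(x^*\otimes x^*)=Df(x^*)x^*-f(x^*)=-\tfrac9{10}e_2.$$

Since $\|x^*\|=3\sqrt2/5$, Proposition 2 shows that the rest run at $x^*$ satisfies

$$\gamma_k\ge\Big(\frac3{2\sqrt2}\Big)^k\gamma_0\longrightarrow\infty$$

for every $P_0>0$ and $\sigma>0$.

The uniform boundedness of the shape matrices asserted in [1, Section IV] thus fails under the stated assumptions, and no change of parameterization restores it. The sketch given there applies the error bound of an auxiliary observer to every point of the correction ellipsoid. That bound is available only for states consistent with the data.

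## VI. Conclusion

The local stability of the SDC-SMF has been studied over all parameterizations, gains and multipliers, for contracting systems with known additive inputs. The admissible Lipschitz constant is asymptotic to $1/\sqrt n$ for general outputs and equals $1/3$ for nonzero linear outputs, whereas a ball filter admits every constant below one. In the worst case, a fixed constant below $1/3$ requires parameterizations of size $n^{\Omega(n)}$, and this order is attained on the family (16). Two questions remain open: the exact value of $\ell_{\rm gen}(n)$ within the interval of Theorem 1, and the threshold of the minimum-trace rule for linear outputs.
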